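\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Age of Information Performance of Symmetric Coupled Queues under Work-Conserving Multiaccess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical source nodes with Bernoulli arrivals that share a slotted erasure channel. In each slot a scheduler serves a uniformly random nonempty node, so the queues are coupled. Kosta, Pappas, Ephremides, and Angelakis analyzed the average age of information (AoI) of an isolated queue and examined this network by simulation. We give closed-form approximations for the coupled network, with proved error bounds that are uniform in the arrival and success probabilities. The relative error is $O(N^{-1/2})$ for infinite first-come-first-served buffers at every stable load. It is $O(N^{-1/3})$ at every load when new packets replace the one waiting behind the head of the queue. For infinite buffers we also find the minimum AoI up to an additive term bounded in $N$. Finally, we show that the isolated-queue formula, even with the true mean service time, can underestimate the AoI by an unbounded factor.
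\end{abstract}

\section{Introduction}
A monitor that collects updates from many sensors over one channel needs a recent view of each of them. The \emph{age of information} (AoI) measures this by the time since the generation of the newest delivered update \cite{Kaul}. The age of a sensor depends both on how it buffers its packets and on how many other sensors compete for the channel.

For one source the theory is well developed. First-come-first-served (FCFS) queues were analyzed in \cite{Kaul}, packet replacement in \cite{Costa}, and stationary distributions in \cite{Inoue}. Discrete-time counterparts are given in \cite{Tripathi,KostaDist,Zhang}.

Exact results also exist when several sources feed one common FCFS queue \cite{Moltafet,InoueTakine}. Separate buffers are harder to analyze. Two sources with source-aware packet management are treated in \cite{MoltafetTwo}. In \cite{Gamgam} the AoI distribution is computed for $N$ one-packet buffers under two service orders, with matrices whose size is exponential in $N$.

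Large networks are usually approached by decoupling. Mean-field models with finitely many states per node are used for carrier sensing in \cite{Zhou} and for random access in \cite{Chen}. In \cite{Yang} each queue is assumed to see only the time-average activity of the others. In queueing theory, equal sharing among nonempty queues is called head-of-the-line processor sharing. Two coupled queues already lead to a boundary value problem \cite{Fayolle}. For many symmetric finite buffers, Morrison \cite{Morrison} approximated the loss probability at loads not too close to capacity.

The closest work is that of Kosta, Pappas, Ephremides, and Angelakis \cite{Kosta}. Their main results are average AoI expressions, with and without replacement, for a node with arrival probability $\lambda$ and a fixed service probability $\mu$. Without replacement they obtain
\begin{equation}
\Delta_{\rm Geo}(\lambda,\mu)=\frac1\lambda+\frac{1-\lambda}{\mu-\lambda}-\frac{\lambda}{\mu^2}+\frac{\lambda}{\mu}.
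\label{eq:geo}
\end{equation}
They point out that their analysis omits the coupling between the queues, name the joint queue length distribution as the obstacle, and evaluate their work-conserving scheduler by simulation.

\subsection{Contribution}
We remove the independence assumption for the work-conserving scheduler of \cite{Kosta}, under both queue disciplines. The nodes have a common arrival probability $\lambda$ and a common success probability $p$.
\begin{itemize}
\item For FCFS buffers with $N\lambda<p$, Theorem~\ref{thm:fcfs} gives the average AoI with relative error $O(N^{-1/2})$. The bound holds arbitrarily close to capacity, where decoupling fails.
\item For queues with replacement, in which the head packet is kept until delivered, Theorem~\ref{thm:rep} gives the average AoI with relative error $O(N^{-1/3})$ below, at, and above capacity.
\item Section~\ref{sec:perf} uses these results to optimize the arrival rate and to quantify the error of \eqref{eq:geo}.
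\end{itemize}
To our knowledge, these are the first AoI expressions with error guarantees for this coupled network. Their proofs do not compute the joint queue length distribution.

Several tools are borrowed. Deducing local equilibrium from entropy production goes back to Guo, Papanicolaou, and Varadhan \cite{GPV}, and entropy arguments for the related mean-field zero-range process appear in \cite{Graham,Merle}. We also use stationary drift identities as in \cite{Eryilmaz}, and comparison with a decoupled model as in \cite{Ying,Gast}. The main steps specific to this paper are a packet deletion identity for the age (Lemma~\ref{lem:delete}) and an entropy estimate weighted by the backlog, which yields Lemma~\ref{lem:local}.

\section{System Model}
There are $N\ge2$ nodes, with $\lambda\in(0,1)$ and $p\in(0,1]$. The total arrival rate is $\Lambda=N\lambda$ and the load is $\rho=\Lambda/p$. Let $X_i$ be the number of packets at node $i$ at the start of a slot. Let $L=\sum_iX_i$ be the backlog and $K$ the number of nonempty nodes.

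Each slot has three random inputs, independent of each other and across slots. They are a uniform ordering of the nodes, a channel state that is good with probability $p$, and a vector $A$ of independent Bernoulli$(\lambda)$ arrivals. The first nonempty node in the ordering sends its head packet, which is delivered if the channel is good and kept otherwise. The arrivals then join the queues. We write $d\in\{0,1\}$ for the number of deliveries, $J$ for the delivering node ($J=0$ if $d=0$), and $m=\sum_iA_i$. A prime marks a quantity after the transmission and before the arrivals. A superscript $+$ marks its value at the start of the next slot.

The two queue disciplines are the following.
\begin{itemize}
\item \emph{FCFS}: Buffers are infinite and $X^+=X'+A$. We assume $\rho<1$.
\item \emph{Replacement}: A node stores its head packet and at most one waiting packet. An arrival replaces the waiting packet, if there is one, and never the head packet. Thus $X_i^+=\min\{X_i'+A_i,2\}$.
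\end{itemize}
Each queue follows the corresponding Markov chain of \cite{Kosta}, except that the constant $\mu$ becomes the random quantity $p/K$.

Unless stated otherwise the system is stationary. Its stationary law is unique, and hence symmetric in the nodes. Under FCFS, $L$ is a Markov chain with bounded jumps and drift $\Lambda-p<0$ away from zero, so all its moments are finite. Constants denoted by $C$ or implied by $O(\cdot)$ and $\lesssim$ are absolute. We write $\E[Z;\mathcal A]$ for $\E[Z\ind_{\mathcal A}]$ and $e_i$ for the $i$th unit vector.

\section{Age of Information Analysis}
We follow node 1. A packet that arrives in slot $t-1$ has timestamp $t$. Let $u(t)$ be the largest timestamp delivered before slot $t$. The age is $\Delta_t=t+1-u(t)$, and the average AoI is $\Delta=\E[\Delta_t]$. This is the normalization of \eqref{eq:geo}.

Call a packet \emph{new} if it arrives in slot $0$ or later. Let $F$ count the slots from slot $0$ through the first delivery of a new packet of node 1. The events $\{\Delta_n>n\}$ and $\{F>n\}$ coincide, so stationarity gives the standard relation
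\begin{equation}
\Delta=\E[F].
\label{eq:forward}
\end{equation}

Let $I_t$ indicate a delivery from node 1 in slot $t$. Given the past, its mean $q_t$ equals $p/K(t)$ if $X_1(t)>0$ and zero otherwise. By symmetry, for every $g\ge0$,
\begin{equation}
\E[I_t\,g(K(t),L(t))]=\frac pN\,\E[g(K,L);L>0].
\label{eq:palm}
\end{equation}

\subsection{FCFS Queues}
Put $\varepsilon=1-\rho$, and define
\begin{equation}
b=\frac{\lambda(2-\lambda-\Lambda)}{2(p-\Lambda)},\qquad
\kappa(\ell)=\frac{N\ell}{N+\ell},\qquad
\omega_k(b)=\int_0^\infty\Big(\frac{bt}{1+bt}\Big)^ke^{-t}\,dt .
\label{eq:defs}
\end{equation}
Note that $Nb\le\rho/\varepsilon$. The function $\kappa$ is concave, increasing and $1$-Lipschitz, and we abbreviate $\kappa(L)$ to $\kappa$. With $\beta=1/b$ and $E_1(\beta)=\int_\beta^\infty e^{-t}t^{-1}dt$,
\[
\omega_1(b)=1-\beta e^\beta E_1(\beta),\qquad
\omega_2(b)=1+\beta-\beta(2+\beta)e^\beta E_1(\beta).
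\]

\begin{lemma}\label{lem:backlog}
We have $\Pb(L>0)=\rho$, $\E[L]=Nb$, and $\E[L^2]\lesssim Nb+(Nb)^2$. Moreover, $\E[(\kappa/N)^k]=\omega_k(b)+O(1/N)$ for $k=1,2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:backlog}. \end{proof}

Thus $b$ is the mean length of one queue. We next bound the time a packet spends at the head of its queue.

\begin{lemma}\label{lem:head}
Start from any state with $X_1(0)>0$, and let $S$ count the slots through the next delivery from node 1. Then
\[
\E\Big[\sum_{t<S}\frac{p}{K(t)}\Big]=1,\qquad
p\,\E[S]=\E[K(S-1)]\le\min\{N,2K(0)\}.
\]
\end{lemma}
\begin{proof}
If $f_t\ge0$ is known at the start of slot $t$, then $\E[\sum_{t<S}q_tf_t]=\E[\sum_{t<S}I_tf_t]=\E[f_{S-1}]$. The choices $f_t=1$ and $f_t=K(t)$ give the two equalities.

Let $Q(t)$ count the packets at the nodes that were empty in slot $0$. At least $K(t)-K(0)$ of these nodes are nonempty in slot $t$. The drift of $Q$ is therefore at most $\Lambda-p+pK(0)/K(t)\le pK(0)/K(t)$, and the first equality gives $\E[Q(S)]\le K(0)$. The delivery in slot $S-1$ is from node 1, so $K(S-1)\le K(0)+Q(S-1)\le K(0)+Q(S)$.
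\end{proof}

Now tag a typical packet by conditioning on an arrival at node 1 in slot $-1$. Let $Y$ be the preceding interarrival time, $T$ the system time, and $S$ the number of slots the packet spends at the head of the queue. The state $X'$ that it finds has the stationary law, because the arrivals are independent of $X'$. Let $\B=\{X_1'>0\}$. Little's law gives
\begin{equation}
\lambda\E[T]=b,\qquad \lambda\E[S]=\Pb(X_1>0)=\E[K]/N.
\label{eq:little}
\end{equation}

\begin{lemma}\label{lem:delete}
There is a number $\xi\in[0,2/p]$ such that
\[
\Delta=\frac{1+b}{\lambda}-(1-\lambda)\big(\E[S;\B]+\xi\big).
\]
\end{lemma}
\begin{proof}
The first new packet arrives after $1/\lambda$ slots on average, and its interarrival time is size-biased. So \eqref{eq:forward} gives $\Delta=1/\lambda+\lambda\E[YT]$, as in \cite[Eq.~(6)]{Kosta}.

Consider a \emph{thinned} system with the same inputs, except that the arrival at node 1 preceding the tagged one is deleted. Mark its quantities with a tilde. Its interarrival time is a sum of two geometric variables and equals $y$ with probability $(y-1)\lambda^2(1-\lambda)^{y-2}$. Given this value, its inputs have the law of the original inputs given $Y=y$. Hence $(1-\lambda)\E[\tilde T]=\lambda\E[(Y-1)T]$, and
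\[
\Delta=\frac1\lambda+\E[T]-(1-\lambda)\E[T-\tilde T].
\]

Suppose that $X=\tilde X+e_i$ in some slot. This relation persists unless $X_i=1$ and node $i$ delivers in the original system. In that case the difference moves to the node served in the thinned system, or disappears. So the original system always equals the thinned one plus at most one packet.

On $\B$, the deleted packet is still in the original system when the tagged one arrives. From its arrival through its delivery, every delivery from node 1 occurs with $X_1\ge2$. The difference thus stays at node 1, and this node delivers in the same slots in both systems. The tagged packet leaves the thinned system exactly when its predecessor leaves the original one. Therefore $T-\tilde T=S$ on $\B$.

On $\B^c$, the tagged packet is at the head of both queues in slot $0$. Whenever it is selected in the original system it is also selected in the thinned one, if still present, so $\tilde T\le T$. Consider a slot $t<\tilde T$ with $\tilde K(t)=k$. For the packet to leave only the thinned system, the original system must have $k+1$ nonempty nodes, ordered with the extra node first and node 1 second. This happens with a good channel with probability at most $p/(k(k+1))$. Afterwards the original system has at most $k+m$ nonempty nodes. By Lemma~\ref{lem:head} and $\E[m]<1$, the remaining time has mean at most $2(k+1)/p$. Applying Lemma~\ref{lem:head} to the thinned system, we get
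\[
\xi:=\E[T-\tilde T;\B^c]\le\E\Big[\sum_{t<\tilde T}\frac{2}{\tilde K(t)};\B^c\Big]\le\frac2p. \qedhere
\]
\end{proof}

It remains to evaluate $\E[S;\B]$, which depends on the number of competing nodes. The next lemma shows that the backlog nearly determines this number.

\begin{lemma}\label{lem:local}
For all $\rho<1$, we have $\mathcal E:=\E|K-\kappa(L)|\lesssim\sqrt N\,(1+b)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

\begin{theorem}\label{thm:fcfs}
For FCFS queues with $N\ge2$, $p\in(0,1]$ and $0<\lambda<p/N$, let
\begin{equation}
\hat\Delta_{\rm FCFS}=\frac{1+b-\omega_2(b)}{\lambda},
\label{eq:fcfs}
\end{equation}
with $b$ and $\omega_2$ as in \eqref{eq:defs}. Then
\begin{equation}
|\Delta-\hat\Delta_{\rm FCFS}|\le\frac Cp\min\big\{1+Nb^2,\ \sqrt N(1+b)\big\}.
\label{eq:err}
\end{equation}
In particular, $\Delta=\big(1+O(N^{-1/2})\big)\hat\Delta_{\rm FCFS}$ uniformly in $\lambda$ and $p$.
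\end{theorem}
\begin{proof}
Since $(y/(1+y))^2\le\min\{y/4,y^2\}$, we have $\omega_2(b)\le\min\{b/4,2b^2\}$. Hence
\begin{equation}
p\hat\Delta_{\rm FCFS}\ge N(1+3b/4),
\label{eq:lower}
\end{equation}
so the last claim follows from \eqref{eq:err}. Also $0\le(p/\lambda-N)\omega_2(b)\le\varepsilon Nb/(4\rho)\le1/4$ and $\lambda\E[S]\le1$. By Lemma~\ref{lem:delete},
\begin{equation}
p(\Delta-\hat\Delta_{\rm FCFS})=N\omega_2(b)-p\E[S;\B]+O(1).
\label{eq:reduce}
\end{equation}
Let $K^\circ$ and $L^\circ$ be the values of $K$ and $L$ in the slot in which the tagged packet is delivered. Apply Lemma~\ref{lem:head} when this packet reaches the head of the queue. It gives $p\E[S;\B]=\E[K^\circ;\B]$, and likewise on $\B^c$.

\emph{First bound.} The backlog is a supermartingale while the tagged packet is present. Moreover, $K^\circ\le L(T)+1$ and $\E[L(0)\mid X']\le L'+2$. By optional stopping, symmetry, and Lemma~\ref{lem:backlog},
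\[
p\E[S;\B]\le\E[L'+3;X_1'>0]=\frac{\E[(L'+3)K']}{N}\le\frac{\E[L^2+3L]}N\lesssim1+Nb^2 .
\]
Together with $N\omega_2(b)\le2Nb^2$, this proves the first bound in \eqref{eq:err}.

\emph{Second bound.} If $\rho\le1/2$, then $Nb\le1$ and the first bound suffices. Let $\rho>1/2$. By \eqref{eq:little}, $p\E[S]=\E[K]/\rho$. Thus $\varepsilon p\E[S]\le\varepsilon Nb/\rho\le1$, and
\begin{equation}
p\E[S]=\E[K]+\varepsilon p\E[S]=\E[\kappa]+O(1+\mathcal E).
\label{eq:ES}
\end{equation}
Every packet is delivered, so averages over arrivals equal averages over deliveries. By \eqref{eq:palm}, $(K^\circ,L^\circ)$ has the law of $(K,L)$ given $L>0$. Hence $\E|K^\circ-\kappa(L^\circ)|\le2\mathcal E$.

On $\B^c$ the packet is at the head from slot $0$. Up to time $S$, the process $L(t)-L(0)+\varepsilon pt$ is a martingale whose increments have conditional variance at most $2p$. The differences $L(0)-L'$ and $L(S)-L^\circ$ have mean absolute value at most $2$. Therefore
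\[
\E[|L^\circ-L'|;\B^c]\le\sqrt{2p\E[S]}+\varepsilon p\E[S]+4\lesssim\sqrt N .
\]
We may thus replace $K^\circ$ by $\kappa(L')$ on $\B^c$. By symmetry, $\Pb(\B^c\mid K',L')=1-K'/N$. Since $K'$ and $L'$ differ from $K$ and $L$ by at most one,
\[
p\E[S;\B^c]=\E[\kappa(L')(1-K'/N)]+O(\sqrt N+\mathcal E)=\E[\kappa-\kappa^2/N]+O(\sqrt N+\mathcal E).
\]
Subtracting this from \eqref{eq:ES} and using Lemma~\ref{lem:backlog} gives $p\E[S;\B]=N\omega_2(b)+O(\sqrt N+\mathcal E)$. Lemma~\ref{lem:local} and \eqref{eq:reduce} complete the proof.
\end{proof}

\subsection{Queues with Replacement}
Now every load is allowed. Define
\begin{equation}
r=\begin{cases}0,&\rho\le1,\\[2pt] \frac12\big(\rho-1+\sqrt{(\rho-1)(\rho+3)}\big),&\rho>1.\end{cases}
\label{eq:r}
\end{equation}
For $\rho>1$ this is the positive solution of $\rho=1+r^2/(1+r)$. Let $\pi_j=r^j/(1+r+r^2)$ for $j=0,1,2$, and let $M$ be the number of nodes holding two packets. The next lemma shows that $K$ and $M$ concentrate at
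\[
K^*=N(\pi_1+\pi_2)=rp/\lambda,\qquad M^*=N\pi_2=N\max\{1-1/\rho,0\}.
\]

\begin{lemma}\label{lem:conc}
For all $\lambda$ and $p$, we have $\E|K-K^*|^3\lesssim N^2$ and $\E[(M-M^*)^2]\lesssim N$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:conc}. \end{proof}

To evaluate \eqref{eq:forward}, we assign a phase to node 1. In phase $j\in\{0,1,2\}$ it holds $j$ packets, none of them new. In phase $\mathsf w$ a new packet waits behind an old one, and in phase $\mathsf h$ a new packet is at the head. Phase $\mathsf e$ begins once a new packet is delivered. The following table lists the transitions and defines two functions $v$ and $\gamma$ of the phase.
\[
\begin{array}{c|cccccc}
\text{phase}&0&1&2&\mathsf w&\mathsf h&\mathsf e\\ \hline
\text{after a delivery}&-&0&1&\mathsf h&\mathsf e&\mathsf e\\
\text{after an arrival}&\mathsf h&\mathsf w&\mathsf w&\mathsf w&\mathsf h&\mathsf e\\
v&1+r&2r+\frac1{1+r}&2r+\frac r{1+r}+\frac1{(1+r)^2}&2r&r&0\\[3pt]
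\gamma&0&\frac r{1+r}&\frac r{(1+r)^2}&1&1&1
\end{array}
\]
Subtraction shows that an arrival lowers $v$ by $1-\gamma$, and that a delivery outside phase $\mathsf e$ lowers $v$ by $r\gamma$. Also, $\gamma\in[0,1]$ and $v_2\ge1+r$, $v_1\ge1+r$, where $v_j$ denotes the value of $v$ in phase $j$. Indeed, $v_1-v_0=r\gamma_1$ and $v_2-v_1=r\gamma_2$ both lie in $[0,r]$.

\begin{theorem}\label{thm:rep}
For queues with replacement with $N\ge2$, $p\in(0,1]$ and $\lambda\in(0,1)$, let
\begin{equation}
\hat\Delta_{\rm rep}=\frac1\lambda\Big(2r+\frac{(1+r)^2+r^4}{(1+r)^2(1+r+r^2)}\Big),
\label{eq:rep}
\end{equation}
with $r$ as in \eqref{eq:r}. Then $\Delta=\big(1+O(N^{-1/3})\big)\hat\Delta_{\rm rep}$ uniformly in $\lambda$ and $p$.
\end{theorem}
\begin{proof}
Expanding the sum gives $\sum_{j=0}^2\pi_jv_j=\lambda\hat\Delta_{\rm rep}$. Hence
\begin{equation}
\hat\Delta_{\rm rep}\ge\frac{1+r}\lambda\ge\max\Big\{\frac1\lambda,\frac Np\Big\}.
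\label{eq:replower}
\end{equation}
It suffices to prove an error bound $O(\tau N^{-1/3})$, where $\tau=1/\lambda+N/p$.

Consider a slot $t<F$, and let $\gamma$ refer to the phase at its start. The transmission step changes $v/\lambda$ by $-q_t\gamma r/\lambda=-q_t\gamma K^*/p$ on average. It changes the phase with probability $q_t$, so the arrival step contributes $-(1-\gamma)+O(q_t)$. Since $\gamma=0$ when node 1 is empty, $\gamma=q_t\gamma K(t)/p$. The drift of $v/\lambda$ is therefore
\[
-1+q_t\Big(\frac{\gamma\,(K(t)-K^*)}p+O(1)\Big).
\]
The initial phase is $X_1(0)$, the final value of $v$ is zero, and $\sum_{t<F}I_t\le3$. Summing the drift over $t<F$ gives
\begin{equation}
\Big|\E[F]-\frac{\E[v_{X_1(0)}]}\lambda\Big|\lesssim1+\frac1p\E\Big[\sum_{t<F}I_t|K(t)-K^*|\Big].
\label{eq:dynkin}
\end{equation}

One arrival and at most two further deliveries suffice to reach phase $\mathsf e$. A nonempty node delivers with probability at least $p/N$ in each slot, so $\E[F^2]\lesssim\tau^2$. By \eqref{eq:palm} and Lemma~\ref{lem:conc}, $\E[I_t(K(t)-K^*)^2]\lesssim(p/N)N^{4/3}$. By the Cauchy--Schwarz inequality, the expectation on the right of \eqref{eq:dynkin} is at most
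\[
\Big(3\,\E[(1+F/\tau)^2]\Big)^{1/2}\Big(\sum_{t\ge0}\frac{\E[I_t(K(t)-K^*)^2]}{(1+t/\tau)^2}\Big)^{1/2}\lesssim\Big(\frac{p\tau}N\Big)^{1/2}N^{2/3}\le p\tau N^{-1/3},
\]
where we used $p\tau\ge N$. Finally, symmetry gives
\[
\E[v_{X_1(0)}]-\sum_j\pi_jv_j=(v_1-v_0)\frac{\E[K]-K^*}N+(v_2-v_1)\frac{\E[M]-M^*}N .
\]
This is $O(rN^{-1/3})$ by Lemma~\ref{lem:conc}, and $r/\lambda=K^*/p\le\tau$. The claim follows from \eqref{eq:forward}.
\end{proof}

For $r>0$, expression \eqref{eq:rep} is the M/M/1/2* age of Costa, Codreanu, and Ephremides \cite{Costa} at service rate $\lambda/r$. Theorem~\ref{thm:rep} identifies this rate and bounds the error in the coupled network. We have not used the isolated-queue expression \cite[Eq.~(46)]{Kosta}. For $\lambda=\mu\to0$ it gives $\lambda\Delta\to5/2$, whereas the M/M/1/2* value is $29/12$.

\section{Performance Results}\label{sec:perf}

\subsection{Optimal Arrival Rate}
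\begin{corollary}\label{cor:opt}
For FCFS queues,
\[
\inf_{0<\lambda<p/N}\Delta=\frac{N+\sqrt{2(2-p)N}+O(1)}p .
\]
The load $\rho=1-\sqrt{(2-p)/(2N)}$ attains this value up to $O(1/p)$.
\end{corollary}
\begin{proof}
Put $c=1-p/2\in[1/2,1)$. Then
\begin{equation}
\frac{p(1+b)}\lambda=N+N\varepsilon+\frac{c-\lambda/2}{\varepsilon}+\frac{N\varepsilon^2}\rho+\frac p2 .
\label{eq:peak}
\end{equation}
By Lemma~\ref{lem:delete}, this bounds $p\Delta$ from above. At $\varepsilon=\sqrt{c/N}$ it is at most $N+2\sqrt{cN}+O(1)$.

For the lower bound we may assume that $N$ is large. Let $B$ be a large absolute constant. If $b>B/\sqrt N$, then \eqref{eq:err} and \eqref{eq:lower} give $p\Delta\ge N+Nb/2-C\sqrt N\ge N+2\sqrt N$. Otherwise $Nb^2=O(1)$, so \eqref{eq:err} and $\omega_2(b)\le\min\{b/4,2b^2\}$ show that $p\Delta$ differs from \eqref{eq:peak} by $O(1)$. Since $\lambda<1/N$, \eqref{eq:peak} is at least $N+2\sqrt{cN-1/2}=N+2\sqrt{cN}-O(1)$.
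\end{proof}

\subsection{Effect of Coupling}
A natural way to apply \eqref{eq:geo} to the network is to match the true mean service time, that is, to take $\mu=1/\E[S]$. Near capacity, the resulting error does not vanish as $N$ grows.

\begin{corollary}
For FCFS queues, fix $p$ and let $N\to\infty$, with $\lambda$ chosen so that $b>0$ stays fixed. Then
\[
\frac{\Delta}{\Delta_{\rm Geo}(\lambda,1/\E[S])}\longrightarrow\frac{1+b-\omega_2(b)}{(1-\omega_1(b))^{-1}-\omega_1(b)^2}.
\]
This limit is asymptotic to $\ln b$ as $b\to\infty$.
\end{corollary}
\begin{proof}
By \eqref{eq:little} and Lemmas~\ref{lem:backlog} and~\ref{lem:local}, $\lambda/\mu=\E[K]/N\to\omega_1(b)$. As $\lambda\to0$, \eqref{eq:geo} shows that $\lambda\Delta_{\rm Geo}$ tends to the denominator. Theorem~\ref{thm:fcfs} gives the numerator. The last claim follows from $1-\omega_1(b)\sim(\ln b)/b$.
\end{proof}

The limit is about $1.18$ at $b=1$ and about $2.39$ at $b=10$.

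\subsection{Effect of Packet Management}
By \eqref{eq:replower}, $\hat\Delta_{\rm rep}\ge N/p$, and equality holds at $\rho=1$. By Theorem~\ref{thm:rep}, the infimum of the AoI with replacement is thus $(1+O(N^{-1/3}))N/p$. This agrees to leading order with Corollary~\ref{cor:opt}. Replacement does protect against overload, since $p\hat\Delta_{\rm rep}/N\to2$ as $\rho\to\infty$.

It follows that, for large $N$, the AoI with replacement is not decreasing in $\lambda$. The simulations in \cite{Kosta} report a decreasing dependence. Our conclusion concerns large $N$ and the discipline in which the head packet is never replaced.

\section{Summary}
We have approximated the average AoI of $N$ identical coupled queues under uniformly random work-conserving service. The relative error is $O(N^{-1/2})$ for stable FCFS queues and $O(N^{-1/3})$ with replacement, uniformly in the load and the channel quality. For FCFS queues, the result determines the minimum AoI up to $O(1/p)$ and shows that decoupling can be wrong by an unbounded factor. We do not claim that the error exponents are optimal. Unequal nodes and random access are not covered.

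\appendices
\section{Proof of Lemma~\ref{lem:backlog}}\label{app:backlog}
Flow balance gives $p\Pb(L>0)=\Lambda$. For $s>0$ put $\Phi(s)=\E[e^{-sL/N}]$ and $u=e^{s/N}-1$. Since $L^+=L-d+m$, stationarity gives $\Phi=\alpha\,(\Phi+pu(\Phi-\varepsilon))$, where $\alpha=\E[e^{-sm/N}]$. Here $\Lambda<1$ and $2-\lambda-\Lambda\ge1/2$. For $u\le1$, Taylor's formula therefore gives
\[
\frac1\alpha=\Big(1-\frac{\lambda u}{1+u}\Big)^{-N}=1+\Lambda u-\frac{\Lambda(2-\lambda-\Lambda)}2\,u^2(1+O(u)).
\]
The fraction multiplying $u^2$ equals $\varepsilon pNb$. So, when $s/N$ is below a small absolute constant,
\[
\Phi(s)=\frac{\varepsilon pu}{1+pu-1/\alpha}=\frac1{1+sb\,(1+O(s/N))}.
\]
Expanding at $s=0$ gives the claims on $\E[L]$ and $\E[L^2]$. We also obtain $\Phi(s)=(1+sb)^{-1}+O(s/N)$, which holds trivially for the remaining $s$.

The function $(1+sb)^{-1}$ is the Laplace transform of the exponential law with mean $b$. The last claim follows by taking expectations at $x=L/N$ in
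\[
\frac x{1+x}=1-\int_0^\infty e^{-s}e^{-sx}ds,\qquad
\Big(\frac x{1+x}\Big)^2=1-\int_0^\infty(2-s)e^{-s}e^{-sx}ds .
\]

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Put $x=L/N$ and $U=L/K-1-x$, with $U=0$ when $L=0$. Then $U\ge-1$, because $K\le N$. For $L>0$,
\begin{equation}
\kappa U=(\kappa-K)L/K .
\label{eq:U}
\end{equation}
Hence $|K-\kappa|\le\kappa|U|$. We first bound $\E[\kappa U]$ from above, and then use entropy to bound the negative part of $\kappa U$. All expectations below are finite because $L$ has finite moments.

\subsection*{Step 1: A drift bound}
Let $W=\sum_iX_i(X_i-1)/2$. A delivery lowers $W$ by $X_J-1$, and the arrivals raise it by $\sum_iA_iX_i'$. Given $X\ne0$, the mean decrease is $p(L/K-1)$ and the mean increase is at most $\lambda L\le px$. Stationarity of $W$ gives
\begin{equation}
\E[L/K-1;L>0]\le b .
\label{eq:LK}
\end{equation}
Next write
\[
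\kappa(L^+)W^+-\kappa W=(\kappa(L^+)-\kappa)W+\kappa(W^+-W)+(\kappa(L^+)-\kappa)(W^+-W).
\]
All three terms vanish if $X=0$. Condition on $X\ne0$. The first term has nonpositive mean by Jensen's inequality, since $L$ has negative drift. The second has mean at most $-p\kappa U$. Since $|\kappa(L^+)-\kappa|\le d+m$, the third has mean at most
\[
(1+\Lambda)p(L/K-1)+(p+1+\Lambda)\lambda L\le2p(L/K-1)+3px .
\]
Stationarity and \eqref{eq:LK} yield
\begin{equation}
\E[\kappa U]\le5b .
\label{eq:step1}
\end{equation}

\subsection*{Step 2: An entropy bound}
Let $D(y)$ be the relative entropy of the law of $J$, given $d=1$ and $X'=y$, with respect to the uniform law on all $N$ nodes. Write $D=D(X')$ when $d=1$, and $D=0$ otherwise. We prove that
\begin{equation}
\E[LD]\lesssim p(1+b).
\label{eq:step2}
\end{equation}

Let $H_\ell$ be the entropy of $X$ given $L=\ell$. There are $n_\ell=\binom{\ell+N-1}{\ell}$ states with backlog $\ell$. Thus $\delta_\ell=\ln n_\ell-H_\ell$ is nonnegative, and $\delta_0=0$.

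Fix a value of $Z=(L,d,m)$. Given this value, $X$ has its stationary law given $L$. If $d=1$, then $J$ is uniform on the nonempty nodes. The vector $A$ marks an independent uniform set of $m$ nodes. The entropy of $(X,J,A)$ is therefore
\[
H_L+\E[d\ln K\mid Z]+\ln\binom Nm .
\]
Here and below, a term with a factor $d=0$ or $m=0$ is zero.

This triple is in bijection with $(X^+,A,J)$. Let $h(Z)$ be the entropy of $X^+$ given the value of $Z$. Given $X^+$, the vector $A$ has at most $\binom{K^+}m$ possible values. Given $X^+$ and $A$, the law of $J$ is its law given $X'$ and $d$. By the chain rule, the same entropy is at most
\[
h(Z)+\E\Big[\ln\binom{K^+}m+d\ln N-D\ \Big|\ Z\Big].
\]
Compare the two expressions, multiply by $L^+$, which is a function of $Z$, and take expectations. Conditioning reduces entropy, so $\E[h(Z)\mid L^+]\le H_{L^+}$. Also $\binom{K^+}m/\binom Nm\le(K^+/N)^m$. We obtain
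\begin{equation}
\E[L^+D]\le\E[L^+(\delta_L-\delta_{L^+})]+\E[L^+R],\qquad
R=\ln\frac{n_{L^+}}{n_L}-d\ln\frac KN+m\ln\frac{K^+}N .
\label{eq:ent}
\end{equation}
By stationarity and $\delta_0=0$, the first term on the right equals $\E[(L^+-L)\delta_L]=(\Lambda-p)\E[\delta_L]\le0$.

For $X\ne0$ put $\varphi(X)=\ln(\kappa/K)$ and $\Psi(X)=L\varphi(X)$, and let $\Psi(0)=0$. Since $K\le\min\{L,N\}\le2\kappa$, we have $\varphi\ge-1$. From $n_\ell/n_{\ell-1}=(\ell+N-1)/\ell$,
\[
\ln\frac{n_{L'}}{n_L}\le d\Big(\ln\frac\kappa N+\frac1L\Big),\qquad
\ln\frac{n_{L^+}}{n_{L'}}\le m\ln\frac N{\kappa(L^+)}+\sum_{j=0}^{m-1}\frac j{L^+-j}.
\]
As $L^+/(L^+-j)\le j+1$ for $j<m\le L^+$, it follows that
\begin{equation}
L^+R\le dL^+\big(\varphi(X)+1/L\big)-m\Psi(X^+)+m^3 .
\label{eq:R}
\end{equation}
Given $X\ne0$, the first term has mean $p(L-1+\Lambda)(\varphi+1/L)\le p(\Psi+2)$. The last term has mean $O(\Lambda)=O(p)$.

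For the middle term, note that adding a packet raises $\kappa$ and raises $K$ by at most one. For $X\ne0$ this gives $\varphi(X+e_i)\ge\varphi(X)-1/K$, and so $\Psi(X+e_i)\ge\Psi(X)-L/K-1$. Also $\Psi(e_i)\ge-1$. Conditioning on $A_i=1$ amounts to replacing $X^+$ by $X^++(1-A_i)e_i$. By stationarity and \eqref{eq:LK},
\[
\E[m\Psi(X^+)]=\lambda\sum_i\E\big[\Psi(X^++(1-A_i)e_i)\big]\ge\Lambda\big(\E[\Psi]-2-b\big).
\]
Thus \eqref{eq:ent} and \eqref{eq:R} give $\E[L^+D]\le\varepsilon p\E[\Psi]+Cp(1+b)$. By \eqref{eq:U}, $\Psi\le L(\kappa/K-1)=\kappa U$, so $\E[\Psi]\le5b$ by \eqref{eq:step1}. Finally, $D(0)=0$ by symmetry, and $L\le2L^+$ when $L\ge2$. This proves \eqref{eq:step2}.

\subsection*{Step 3: The negative part}
Let $\eta=1/(2\sqrt N)$, $z=1-\eta$, and $\theta(k)=\sum_{j=0}^{k-1}z^j$. For $X\ne0$ define
\[
\Theta=\sum_i\theta(X_i),\qquad \Theta_2=\sum_i\theta(X_i)^2,\qquad
\Gamma=\frac\Theta N-\frac{\Theta-K}{zK}-\frac{\eta\Theta_2}{4L},
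\]
and let $\Gamma=0$ for $X=0$. Let $\chi$ be $(K-\kappa(L))/\sqrt N$ truncated to $[0,1]$. Define $\chi'$ in the same way from $K'-\kappa(L)$. On $\{d=1\}$ we have $L=L'+1$, so $\chi'$, $x$ and $\kappa$ are functions of $X'$. Moreover, $\chi-N^{-1/2}\le\chi'\le\chi$, and $\chi'=\chi$ whenever $X'_J>0$.

Condition on $d=1$ and $X'$. For numbers $\psi_i\ge0$, Jensen's inequality gives $-\E[\psi_J]\le D+\ln(N^{-1}\sum_ie^{-\psi_i})$. Using $e^{-\psi}\le1-\psi+\psi^2/2$ and $\ln(1+y)\le y$, we get
\[
\frac1N\sum_i\psi_i-\E[\psi_J]-\frac1{2N}\sum_i\psi_i^2\le D .
\]
Take $\psi_i=\eta\chi'\theta(X_i')/(2x)$, multiply by $2\kappa x/\eta$, and average over $\{d=1\}$. Since $\kappa x\le L$,
\begin{equation}
\E\Big[\kappa\Big(\frac{\chi'\Theta'}N-\chi'\theta(X_J')-\frac{\eta\chi'^2\Theta_2'}{4L}\Big);d=1\Big]\le4\sqrt N\,\E[LD].
\label{eq:test}
\end{equation}
We express the three terms through $X$. First, $\Theta-1\le\Theta'\le L$ gives $\chi'\Theta'/N\ge\chi\Theta/N-1/N-x/\sqrt N$. Second, $\theta(0)=0$ gives $\chi'\theta(X_J')=\chi\theta(X_J-1)$. As $\theta(k-1)=(\theta(k)-1)/z$, the mean of this term given $X$ and $d=1$ is $\chi(\Theta-K)/(zK)$. Third, $\chi'^2\Theta_2'\le\chi\Theta_2$. Dividing \eqref{eq:test} by $p$ and using \eqref{eq:step2} and $\kappa\le N$, we find
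\begin{equation}
\E[\kappa\chi\Gamma]\le C\sqrt N(1+b).
\label{eq:Gamma}
\end{equation}

Suppose that $\chi>0$. Then $-1\le U<0$ by \eqref{eq:U}. Let $\sigma=\Theta/L\in(0,1]$. Using $L/K=1+x+U$ and $z\in[1/2,1]$,
\[
\frac\Theta N-\frac{\Theta-K}{zK}=\frac{1-\sigma+\sigma|U|-\eta\sigma x}{z}\ge\frac{1-\sigma}2+\frac{|U|}2-2\eta x,
\]
because $1-\sigma+\sigma|U|$ is at least both $1-\sigma$ and $|U|$. Next, $k-\theta(k)=\eta\sum_{j<k}\theta(j)$, and
\[
\theta(k)^2=\sum_{j<k}z^j(2\theta(j)+z^j)\le2\sum_{j<k}\theta(j)+k .
\]
Hence $\eta\Theta_2\le2(L-\Theta)+\eta L$, that is, $\eta\Theta_2/(4L)\le(1-\sigma)/2+\eta/4$. The terms in $1-\sigma$ cancel, leaving $\Gamma\ge|U|/2-2\eta x-\eta/4$. By \eqref{eq:Gamma}, $\E[\kappa\chi|U|]\lesssim\sqrt N(1+b)$.

If $U<0$ and $\chi<1$, then $0<K-\kappa<\sqrt N$ and $L/K\le1+x$. In that case $\kappa|U|\le\sqrt N(1+x)$ by \eqref{eq:U}. Altogether, $\E[\kappa|U|;U<0]\lesssim\sqrt N(1+b)$. With \eqref{eq:step1},
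\[
\mathcal E\le\E[\kappa|U|]=\E[\kappa U]+2\E[\kappa|U|;U<0]\lesssim\sqrt N(1+b).
\]

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
We first bound the jumps. Let $a=L^+-L'$. Given $X'$, this is binomial with parameters $N-M'$ and $\lambda$. Flow balance gives
\begin{equation}
\lambda\E[N-M]\le\lambda\E[N-M']=\E[a]=\E[d]\le\min\{p,\Lambda\}.
\label{eq:flow}
\end{equation}
Let $V=2N-L$, so that $N-M\le V\le2(N-M)$, $V'=V+d$, and $V^+=V'-a\ge0$. Stationarity of $V^2$ gives
\[
\lambda\E[(N-M')^2]\le\E[aV']\le\E[a(2V'-a)]=\E[d(2V+1)]\le p(4p/\lambda+1).
\]
Thus $\E[a^2]\le\E[a]+\lambda^2\E[(N-M')^2]\le6p$. If $\Lambda\le p$, then also $\E[a^2]\le\E[m^2]\le2\Lambda$. The jumps of $K$ and $L$ are at most $d+a$, so their second moments are $O(\min\{p,\Lambda\})$.

Put $L^*=K^*+M^*$. Since $\lambda(N-M^*)=\min\{p,\Lambda\}$,
\[
\E[L^+-L\mid X]=-\lambda(M-M^*)+\big(\min\{p,\Lambda\}-p\ind_{\{L>0\}}\big)+O(\lambda).
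\]
The middle term times $L-L^*$ is nonpositive. It equals $L(\Lambda-p)$ if $\rho\le1$, and $-pL^*\ind_{\{L=0\}}$ if $\rho>1$. Stationarity of $(L-L^*)^2$ therefore gives $\lambda\E[(L-L^*)(M-M^*)]\le C\lambda N$. As $L=K+M$,
\begin{equation}
\E[(K-K^*)(M-M^*)]+\E[(M-M^*)^2]\le CN .
\label{eq:first}
\end{equation}

The drift of $K$ satisfies
\[
K\,\E[K^+-K\mid X]=\lambda K(N-K)-(1-\lambda)p(K-M)=p\big(M-g(K)\big)+\lambda p(K-M),
\]
where $g(k)=k(1-\rho+\rho k/N)$. Apply stationarity to the function $k^3/3-K^*k^2/2$ of $K$. Its derivative is $k(k-K^*)$, and its second derivative is $O(N)$ on $[0,N]$. The Taylor remainder thus has mean $O(pN)$. By \eqref{eq:flow}, the term $\lambda p(K-M)$ also contributes $O(pN)$. Hence
\begin{equation}
\E[(K-K^*)(M-g(K))]=O(N).
\label{eq:second}
\end{equation}

We claim that $g(K^*)=M^*$, and that the factor $s=1-\rho+\rho(K+K^*)/N$ in $g(K)-g(K^*)=s(K-K^*)$ is at least $|K-K^*|/(2N)$. If $\rho\le1$, then $K^*=M^*=0$ and $s\ge K/N$. If $\rho>1$, then
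\[
1-\rho+\frac{\rho K^*}N=\frac r{1+r}\ge\frac r{2\rho}=\frac{K^*}{2N}.
\]
This gives $g(K^*)=K^*r/(1+r)=M^*$ and $s\ge(K+K^*)/(2N)$, proving the claim.

By \eqref{eq:second}, it follows that $\E[(K-K^*)(M-M^*)]\ge\E|K-K^*|^3/(2N)-CN$. Substituting into \eqref{eq:first} gives
\[
\frac{\E|K-K^*|^3}{2N}+\E[(M-M^*)^2]\lesssim N,
\]
which proves both bounds.

\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, 2016.
\bibitem{Inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, 2019.
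\bibitem{Tripathi} V. Tripathi, R. Talak, and E. Modiano, ``Age of information for discrete time queues,'' arXiv:1901.10463, 2019.
\bibitem{KostaDist} A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, ``The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis,'' arXiv:2002.08798, 2020.
\bibitem{Zhang} J. Zhang, ``Discrete packet management: Analysis of age of information of discrete time status updating systems,'' arXiv:2204.13333, 2022.
\bibitem{Moltafet} M. Moltafet, M. Leinonen, and M. Codreanu, ``On the age of information in multi-source queueing models,'' \emph{IEEE Trans. Commun.}, vol. 68, no. 8, 2020.
\bibitem{InoueTakine} Y. Inoue and T. Takine, ``Exact analysis of the age of information in the multi-source M/GI/1 queueing system,'' arXiv:2404.05167, 2024.
\bibitem{MoltafetTwo} M. Moltafet, M. Leinonen, and M. Codreanu, ``Average AoI in multi-source systems with source-aware packet management,'' arXiv:2001.03959, 2020.
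\bibitem{Gamgam} E. O. Gamgam and N. Akar, ``Exact analytical model of age of information in multi-source status update systems with per-source queueing,'' arXiv:2110.15024, 2021.
\bibitem{Zhou} B. Zhou and W. Saad, ``Age of information in ultra-dense IoT systems: Performance and mean-field game analysis,'' arXiv:2006.15756, 2020.
\bibitem{Chen} Y. Chen, S. Fan, Z. Zhao, I.-H. Hou, and I. Kadota, ``Analysis and optimization of age of information in large-scale random access networks,'' arXiv:2610.27612, 2026.
\bibitem{Yang} H. H. Yang, C. Xu, X. Wang, D. Feng, and T. Q. S. Quek, ``Understanding age of information in large-scale wireless networks,'' arXiv:2012.12472, 2020.
\bibitem{Fayolle} G. Fayolle and R. Iasnogorodski, ``Two coupled processors: The reduction to a Riemann--Hilbert problem,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 47, 1979.
\bibitem{Morrison} J. A. Morrison, ``Head of the line processor sharing for many symmetric queues with finite capacity,'' \emph{Queueing Syst.}, vol. 14, 1993.
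\bibitem{Kosta} A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, ``Age of information performance of multiaccess strategies with packet management,'' arXiv:1812.09201, 2018.
\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, ``Nonlinear diffusion limit for a system with nearest neighbor interactions,'' \emph{Commun. Math. Phys.}, vol. 118, 1988.
\bibitem{Graham} B. T. Graham, ``Rate of relaxation for a mean-field zero-range process,'' arXiv:0712.2599, 2007.
\bibitem{Merle} M. Merle and J. Salez, ``Cutoff for the mean-field zero-range process,'' arXiv:1804.04608, 2018.
\bibitem{Eryilmaz} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol. 72, 2012.
\bibitem{Ying} L. Ying, ``On the approximation error of mean-field models,'' in \emph{Proc. ACM SIGMETRICS}, 2016.
\bibitem{Gast} N. Gast, ``Expected values estimated via mean-field approximation are $1/N$-accurate,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 1, no. 1, 2017.
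\end{thebibliography}

\end{document}
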